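\documentclass{scrartcl}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{xcolor}
\usepackage{empheq}
\usepackage{mdframed}
\usepackage{hyperref}

\definecolor{myblue}{rgb}{.8, .8, 1}
\newcommand*\mybluebox[1]{\colorbox{myblue}{\hspace{1em}#1\hspace{1em}}}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathcal{E}}
\DeclareMathOperator{\prox}{Prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gap}{gap}

\newmdtheoremenv{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{On the optimality of the three operator splitting scheme for nonconvex problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The three operator splitting scheme minimizes the sum of a smooth function and two nonsmooth ones. We prove that the unmodified scheme finds an $\eps$-near-stationary point in $\mathcal{O}(\eps^{-3})$ iterations when the smooth term is nonconvex and the other two are weakly convex, one of them being Lipschitz. No deterministic method that uses the same oracles is faster by more than a constant factor. With stochastic gradients the scheme attains the optimal $\mathcal{O}(\eps^{-4})$. We also determine the rate of its squared gradient mapping, which is $k^{-1/2}$, against $1/k$ in the convex case.
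\end{abstract}

\section{Introduction}

This paper concerns composite problems in which no term has to be convex:
\begin{empheq}[box=\mybluebox]{equation}\tag{OPT}\label{eq:opt}
  \min_{x \in \RR^d} \; \Phi(x) := \underbrace{f(x)}_{\text{smooth}} + \underbrace{g(x) + h(x)}_{\text{nonsmooth, weakly convex}} \quad.
\end{empheq}
Each of $g$ and $h$ is available only through its own proximal operator. Examples are constrained regression with a nonconvex loss and a total variation penalty, models that combine a SCAD or MCP penalty with a constraint, and the relaxed quadratic assignment problem.

The three operator splitting of \citet{davis2017} with step size $\gamma$ computes, for $k = 1, 2, \dots$,
\begin{empheq}[box=\mybluebox]{equation}\tag{ALG}\label{eq:alg}
\begin{aligned}
  x_k &= \prox_{\gamma g}(y_k), \\
  z_k &= \prox_{\gamma h}\big(2 x_k - y_k - \gamma (\nabla f(x_k) + \xi_k)\big), \\
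  y_{k+1} &= y_k - x_k + z_k .
\end{aligned}
\end{empheq}
The vector $\xi_k$ is the error of a stochastic gradient and is zero in the original method. The case $f = 0$ is the Douglas-Rachford algorithm \citep{lions1979}. For convex problems, the squared norm of the gradient mapping $(x_k - z_k)/\gamma$ is $\mathcal{O}(1/k)$. \citet{pedregosa2016}, following \citet{he2015}, derives this from a single inequality between pairs of iterates.

Without convexity, the usual analyses ask that one of $g$ and $h$ be smooth as well. This is so for Douglas-Rachford and ADMM \citep{li2016,wang2019,themelis2020} and for three operators \citep{liu2019,bian2021}; see \citet{atenas2026} for a recent account. That assumption excludes the problems for which the scheme was designed. \citet{yurtsever2021} allow two nonsmooth convex terms on a bounded domain and prove an $\mathcal{O}(k^{-1/3})$ bound on an averaged variational inequality. Their comparison point is fixed before the average is taken, so the bound does not imply that any iterate is close to stationary. They leave open whether the maximum over comparison points can be moved inside the average.

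More is known for other algorithms. The proximal subgradient method finds an $\eps$-near-stationary point in $\mathcal{O}(\eps^{-4})$ iterations \citep{davis2019}. For convex nonsmooth terms, smoothing and accelerated inner loops reduce this to $\eps^{-3}$ up to logarithms \citep{drusvyatskiy2019,thekumparampil2019}. In the related setting of smooth nonconvex-concave minimax problems, the order $\eps^{-3}$ was recently shown to be optimal, and it is attained by purpose-built methods \citep{wu2026,pan2026,zhang2026}.

We show that \eqref{eq:alg} reaches the optimal rate as it stands. Let $L$ bound the curvature, let $M$ be the Lipschitz constant of one nonsmooth term, $\Delta$ the initial suboptimality and $\sigma^2$ the variance of $\xi_k$. Our main result, Theorem~\ref{thm:main}, says that with a suitable constant step size
$$
  \mathcal{O}\Big( \frac{L M \Delta}{\eps^3} + \frac{L \sigma^2 \Delta}{\eps^4} \Big)
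$$
iterations suffice, up to terms of order $\eps^{-2}$. Both terms are optimal. As far as we know, the result is new even for Douglas-Rachford. It answers the question of \citet{yurtsever2021} for smooth $f$, with the same exponent $1/3$ (Corollary~\ref{cor:gap}), and it extends to two constraint sets (Corollary~\ref{cor:sets}). Theorem~\ref{thm:gradient} gives the rate of the gradient mapping. Section~\ref{sec:lower} contains the matching lower bounds.

The proof uses a one-sided form of the inequality of \citet{pedregosa2016}, summed over all pairs of iterates that are $\mathcal{O}(1/(\gamma L))$ steps apart. Comparing an iterate with many earlier ones is familiar in convex optimization from Zames-Falb multipliers \citep{lessard2016} and last-iterate bounds \citep{shamir2013}. What is particular to the splitting is that nonsmoothness enters through an antisymmetric term, which telescopes in this sum.

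\section{Analysis}\label{sec:analysis}

We work under the following assumptions, with $L > 0$:
\begin{itemize}
  \item[\bfseries (A1)] $f$ is differentiable and $\nabla f$ is $L$-Lipschitz.
  \item[\bfseries (A2)] $g$ and $h$ are proper and lower semicontinuous, and $g + \frac{L}{2}\|\cdot\|^2$ and $h + \frac{L}{2}\|\cdot\|^2$ are convex. One of $g, h$ is finite and $M$-Lipschitz on $\RR^d$.
  \item[\bfseries (A3)] $\Phi$ is bounded below.
  \item[\bfseries (A4)] $\EE[\xi_k \mid \xi_1, \dots, \xi_{k-1}] = 0$ and $\EE\|\xi_k\|^2 \leq \sigma^2$.
\end{itemize}
Throughout the paper
$$
  \ell := \gamma L \leq \frac{1}{200}, \qquad \lambda := \frac{1}{10 L}, \qquad n := \Big\lceil \frac{1}{200\,\ell} \Big\rceil, \qquad \text{so that} \quad \frac{1}{200} \leq n \ell \leq \frac{1}{100}.
$$
The letter $C$ denotes a universal constant that may change between occurrences. We have not tried to optimize constants.

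We write $u \in \partial g(x)$ if $g(x') \geq g(x) + \langle u, x' - x\rangle - \frac{L}{2}\|x' - x\|^2$ for all $x'$, and likewise for $h$. This is the convex subdifferential of $g + \frac{L}{2}\|\cdot\|^2$ shifted by $-Lx$. The same inequality holds for $f$ and its gradient, and the subgradients of an $M$-Lipschitz function have norm at most $M$. The proximal operators in \eqref{eq:alg} are single-valued and $(1-\ell)^{-1}$-Lipschitz, so all iterates are square integrable. Their optimality conditions give $u_k \in \partial g(x_k)$ and $v_k \in \partial h(z_k)$ such that
\begin{equation}\label{eq:basic}
\begin{aligned}
  r_k &:= x_k - z_k = y_k - y_{k+1} = \gamma\big(\nabla f(x_k) + \xi_k + u_k + v_k\big), \\
  y_{k+1} &= z_k + \gamma u_k = x_k - \gamma\big(v_k + \nabla f(x_k) + \xi_k\big).
\end{aligned}
\end{equation}

We use two measures of convergence.

\begin{definition}[Gradient mapping]
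The gradient mapping at iteration $k$ is $G_k := r_k/\gamma$.
\end{definition}

\begin{definition}[Near-stationarity]
Let $\Phi_\lambda$ be the Moreau envelope of $\Phi$, whose gradient is
$$
  \nabla \Phi_\lambda(p) = (p - \hat p)/\lambda, \qquad \hat p := \prox_{\lambda \Phi}(p).
$$
A point $p$ is $\eps$-near-stationary if $\|\nabla\Phi_\lambda(p)\| \leq \eps$.
\end{definition}

The second is the standard criterion for weakly convex problems \citep{davis2019}. Since two of the three terms are finite everywhere, the sum rule for convex subdifferentials characterizes $\hat p$ by
\begin{equation}\label{eq:sumrule}
  (p - \hat p)/\lambda = \nabla f(\hat p) + \hat u + \hat v \quad \text{for some } \hat u \in \partial g(\hat p),\ \hat v \in \partial h(\hat p).
\end{equation}
An $\eps$-near-stationary point is therefore within $\lambda\eps$ of a point at which $\Phi$ has a subgradient of norm at most $\eps$.

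The next definition lets us treat the two cases of (A2) together. Set $\chi = 0$ if the Lipschitz term is $g$, and $\chi = 1$ if it is $h$. If both are Lipschitz, either choice will do.

\begin{definition}[State]
A state is a tuple $(p, w, r, \xi)$ of vectors with $p \in \dom \Phi$ and $\|w\| \leq M$. To a state we attach
$$
  (x, z) := \begin{cases} (p + r,\, p) & \text{if } \chi = 0, \\ (p,\, p - r) & \text{if } \chi = 1, \end{cases}
  \qquad
  \begin{aligned}
    y^+ &:= p + \gamma w - \chi\gamma(\nabla f(p) + \xi), \\
    \Psi &:= f(p) + g(x) + h(z).
  \end{aligned}
$$
The state of iteration $k$ is $(p_k, w_k, r_k, \xi_k)$, where $(p_k, w_k) := (z_k, u_k)$ if $\chi = 0$ and $(p_k, w_k) := (x_k, -v_k)$ if $\chi = 1$.
\end{definition}

Thus $p_k$ is the proximal point at which the objective is guaranteed to be finite. By \eqref{eq:basic}, the points attached to the state of iteration $k$ are $x_k$, $z_k$ and $y_{k+1}$.

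We take $y_1$ to be the point $y^+$ of a deterministic state $(p_0, w_0, 0, 0)$, and we let
$$
  \Delta \geq \Phi(p_0) - \inf \Phi .
$$
To start from a given $p_0 \in \dom\Phi$, choose $w_0 = 0$. With exact gradients, a run from an arbitrary point has this form after one iteration, because $y^+$ does not depend on $r$. We assign the initial state to all indices $i \leq 0$, so that $r_i = \xi_i = 0$, $y_{i+1} = y_1$ and $\Psi_i = \Phi(p_0)$ for these indices.

Any two states satisfy
\begin{gather}
  \Psi \geq \Phi(p) - M\|r\|, \label{eq:psi}\\
  \|(y^+ - \tilde y^+) - (p - \tilde p)\| \leq \ell\|p - \tilde p\| + 2\gamma M + \gamma\big(\|\xi\| + \|\tilde\xi\|\big). \label{eq:close}
\end{gather}
Since $3(1-\ell)^{-2} \leq 4$, it follows that for all indices $i, j$
\begin{equation}\label{eq:pdist}
  \EE\|p_j - p_i\|^2 \leq 4\,\EE\|y_{j+1} - y_{i+1}\|^2 + 16\gamma^2(M^2 + \sigma^2).
\end{equation}

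{\bfseries Outline of the proof}. Lemma~\ref{lem:master} compares an iterate with an arbitrary state. Comparing with earlier iterates, we show that the sequence moves little over a typical window of $n$ steps (Lemma~\ref{lem:displacement}). Comparing with $\hat p$, we show that this forces near-stationarity (Lemma~\ref{lem:stationary}). Together these give Theorem~\ref{thm:main}. The gradient mapping is treated last, in Lemma~\ref{lem:monotone} and Theorem~\ref{thm:gradient}.

\begin{lemma}[One-sided master inequality]\label{lem:master}
Let $(p, w, r, \xi)$ be the state of an iteration of \eqref{eq:alg} and let $(\tilde p, \tilde w, \tilde r, \tilde\xi)$ be any state. Then
$$
  \langle r, y^+ - \tilde y^+\rangle \geq \gamma(\Psi - \tilde\Psi) + \gamma\big(\langle w, \tilde r\rangle - \langle \tilde w, r\rangle\big) + \gamma\langle \xi, x - \tilde p\rangle - \err,
$$
where
$$
  \err := \ell\big(3\|p - \tilde p\|^2 + 2\|r\|^2 + 2\|\tilde r\|^2\big) + \gamma\|r\|\big(\|\xi\| + \|\tilde\xi\|\big).
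$$
\end{lemma}

\begin{proof}
Let $\delta = p - \tilde p$. By the definition of $y^+$ and the first line of \eqref{eq:basic},
$$
  \tfrac{1}{\gamma}\langle r, y^+ - \tilde y^+\rangle = \langle \nabla f(x) + \xi + u + v, \delta\rangle + \langle r, w - \tilde w\rangle - \chi\langle r, \nabla f(p) - \nabla f(\tilde p) + \xi - \tilde\xi\rangle .
$$
If $\chi = 0$, then $w = u$ and $\delta = z - \tilde z = (x - \tilde x) - (r - \tilde r)$. If $\chi = 1$, then $w = -v$ and $\delta = x - \tilde x = (z - \tilde z) + (r - \tilde r)$. In both cases
$$
  \langle u + v, \delta\rangle = \langle u, x - \tilde x\rangle + \langle v, z - \tilde z\rangle - \langle w, r - \tilde r\rangle .
$$
Substituting,
\begin{equation}\label{eq:identity}
\begin{aligned}
  \tfrac{1}{\gamma}\langle r, y^+ - \tilde y^+\rangle ={}& \langle \nabla f(p), \delta\rangle + \langle u, x - \tilde x\rangle + \langle v, z - \tilde z\rangle \\
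  &+ \langle w, \tilde r\rangle - \langle \tilde w, r\rangle + \langle \xi, x - \tilde p\rangle + e,
\end{aligned}
\end{equation}
where
$$
  e = \begin{cases} \langle \nabla f(x) - \nabla f(z), \delta\rangle - \langle \xi, r\rangle & \text{if } \chi = 0, \\ -\langle r, \nabla f(p) - \nabla f(\tilde p) + \xi - \tilde\xi\rangle & \text{if } \chi = 1. \end{cases}
$$
In either case $|e| \leq \frac{L}{2}(\|r\|^2 + \|\delta\|^2) + \|r\|(\|\xi\| + \|\tilde\xi\|)$.

By the subgradient inequalities, the first line on the right of \eqref{eq:identity} is at least
$$
  \Psi - \tilde\Psi - \tfrac{L}{2}\big(\|\delta\|^2 + \|x - \tilde x\|^2 + \|z - \tilde z\|^2\big).
$$
One of $x - \tilde x$ and $z - \tilde z$ equals $\delta$, and the other has squared norm at most $3(\|\delta\|^2 + \|r\|^2 + \|\tilde r\|^2)$. Collecting terms and multiplying by $\gamma$ gives the claim.
\end{proof}

{\bfseries Remark}. For two noiseless iterations, add the lemma to its copy with the states exchanged. The function values and the antisymmetric term cancel, and what remains is Lemma~2 of \citet{pedregosa2016} up to curvature terms. Our analysis depends on keeping the terms that cancel.

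\medskip
We will use the lemma together with the identity
\begin{equation}\label{eq:threepoint}
  \langle r_j, y_{j+1} - \tilde y\rangle = \tfrac12\|y_j - \tilde y\|^2 - \tfrac12\|y_{j+1} - \tilde y\|^2 - \tfrac12\|r_j\|^2,
\end{equation}
valid for every $\tilde y$. The motion in the window after iteration $i$ is measured by
$$
  \Omega_i := \|y_{i+n+1} - y_{i+1}\|^2 + \frac1n\sum_{l=1}^n \|y_{i+l+1} - y_{i+1}\|^2 .
$$

\begin{lemma}[Small displacement]\label{lem:displacement}
For every $k \geq n$,
$$
  \frac1k\sum_{i=1}^k \EE\,\Omega_i \leq C\Big(\frac{\gamma n^2(\Delta + \gamma M^2)}{k} + \gamma^2M^2 + n\gamma^2\sigma^2\Big).
$$
\end{lemma}

\begin{proof}
Let $K = k + n \leq 2k$. For $1 \leq m \leq n$ define
$$
  a_i^m := y_{i+1} - y_{\min(i+m, K)+1}, \qquad D_m := \sum_{i=1-m}^{K-1}\EE\|a_i^m\|^2, \qquad S := \sum_{j=1}^K \EE\|r_j\|^2 .
$$
Let $D = \max_{m \leq n} D_m$. Then $\sum_{i=1}^k \EE\,\Omega_i \leq 2D$, so it suffices to bound $D$. Fix $m$ with $D_m = D$ and write $a_i = a_i^m$.

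Apply Lemma~\ref{lem:master} to iteration $j$ and the state of index $i$, for each of the $mK$ pairs with
$$
  1 \leq j \leq K, \qquad j - m \leq i \leq j - 1 .
$$
We sum these inequalities and take expectations. There are five groups of terms.

\emph{Left-hand sides.} For fixed $i$, the index $j$ runs from $\max(i,0)+1$ to $\min(i+m,K)$, and $y_{\max(i,0)+1} = y_{i+1}$. By \eqref{eq:threepoint} the sum over $j$ is $-\frac12\|a_i\|^2 - \frac12\sum_j\|r_j\|^2$. Each $j$ belongs to exactly $m$ pairs, so the expected total is $-\frac12 D - \frac m2 S$.

\emph{Antisymmetric terms.} For fixed $i$ we have $\sum_j r_j = a_i$. For fixed $j$ we have $\sum_i r_i = y_{j-m} - y_j = a_{j-m-1}$, with $a_{-m} = 0$. Hence
$$
  \gamma\Big|\sum_{(i,j)}\big(\langle w_j, r_i\rangle - \langle w_i, r_j\rangle\big)\Big| \leq 2\gamma M\sum_{i=1-m}^{K-1}\|a_i\| \leq \sum_{i=1-m}^{K-1}\Big(\tfrac18\|a_i\|^2 + 8\gamma^2M^2\Big).
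$$
The expectation is at most $\frac18 D + 16K\gamma^2M^2$.

\emph{Function values.} For each lag $l = j - i$ the sum telescopes. By \eqref{eq:psi},
$$
  \gamma\sum_{(i,j)}(\Psi_i - \Psi_j) = \gamma\sum_{l=1}^m\ \sum_{j=K-l+1}^K\big(\Phi(p_0) - \Psi_j\big) \leq m\sum_{j=K-m+1}^K\big(\gamma\Delta + \gamma M\|r_j\|\big).
$$
By Young's inequality the expectation is at most $\gamma m^2\Delta + 2m^2\gamma^2M^2 + \frac m8 S$.

\emph{Noise terms.} Each $\langle \xi_j, x_j - p_i\rangle$ has mean zero, because $x_j$ and $p_i$ depend only on $\xi_1, \dots, \xi_{j-1}$.

\emph{Errors $\err$.} The pairs with lag $l$ satisfy $\sum_j \EE\|y_{j+1} - y_{j-l+1}\|^2 \leq D_l \leq D$. By \eqref{eq:pdist} and $m\ell \leq 1/100$,
$$
  3\ell\sum_{(i,j)}\EE\|p_j - p_i\|^2 \leq 12\, m\ell D + 48\, m\ell K\gamma^2(M^2+\sigma^2) \leq \tfrac18 D + K\gamma^2(M^2+\sigma^2).
$$
The terms $2\ell(\|r_j\|^2 + \|r_i\|^2)$ contribute at most $4\ell mS$. The last part of $\err$ is at most $\frac18\|r_j\|^2 + 4\gamma^2(\|\xi_j\|^2 + \|\xi_i\|^2)$, so it contributes at most $\frac m8 S + 8mK\gamma^2\sigma^2$.

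Putting the five groups together,
$$
  \tfrac12 D + \tfrac m2 S \leq \tfrac14 D + \big(\tfrac14 + 4\ell\big)mS + 2\gamma m^2(\Delta + \gamma M^2) + 17K\gamma^2M^2 + 9mK\gamma^2\sigma^2 .
$$
Since $4\ell \leq \frac14$, the terms in $S$ can be dropped. The claim follows from $m \leq n$ and $K \leq 2k$.
\end{proof}

{\bfseries Remark}. The bound contains $n\gamma^2\sigma^2$ but only $\gamma^2M^2$. Noise is paid for at every iteration of a window, and nonsmoothness only once. The usual analysis of subgradient methods pays for both at every iteration, which accounts for the difference between $\eps^{-4}$ and $\eps^{-3}$.

\begin{lemma}[From displacement to near-stationarity]\label{lem:stationary}
For every $i \geq 1$,
$$
  \EE\|\nabla\Phi_\lambda(p_i)\|^2 \leq CL^2\big(\EE\,\Omega_i + \gamma^2M^2 + n\gamma^2\sigma^2\big).
$$
\end{lemma}

\begin{proof}
Let $\hat p = \prox_{\lambda\Phi}(p_i)$ and $b = p_i - \hat p$, and take $\hat u, \hat v$ from \eqref{eq:sumrule}. Put $\hat w = \hat u$ if $\chi = 0$ and $\hat w = -\hat v$ if $\chi = 1$. Then $(\hat p, \hat w, 0, 0)$ is a state. Denote its point $y^+$ by $\hat y$.

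Fix $j > i$ and let $\delta = p_j - \hat p$. The three subgradient inequalities at $\hat p$ give
$$
  \Psi_j \geq \Phi(\hat p) + 10L\langle b, \delta\rangle + \langle \hat w, r_j\rangle - 2L\|\delta\|^2 - L\|r_j\|^2 .
$$
Insert this in Lemma~\ref{lem:master}, applied to iteration $j$ and the state $(\hat p, \hat w, 0, 0)$. The terms $\langle \hat w, r_j\rangle$ cancel, leaving
$$
  \langle r_j, y_{j+1} - \hat y\rangle \geq 10\ell\langle b, \delta\rangle - 5\ell\|\delta\|^2 - 3\ell\|r_j\|^2 - \gamma\|r_j\|\|\xi_j\| + \gamma\langle \xi_j, x_j - \hat p\rangle .
$$
Here $2\langle b, \delta\rangle - \|\delta\|^2 = \|b\|^2 - \|p_j - p_i\|^2$. Also $3\ell\|r_j\|^2 + \gamma\|r_j\|\|\xi_j\| \leq \frac12\|r_j\|^2 + \gamma^2\|\xi_j\|^2$, and $\langle \xi_j, x_j - \hat p\rangle$ has mean zero. With \eqref{eq:threepoint} we obtain
$$
  5\ell\,\EE\|b\|^2 \leq 5\ell\,\EE\|p_j - p_i\|^2 + \tfrac12\EE\|y_j - \hat y\|^2 - \tfrac12\EE\|y_{j+1} - \hat y\|^2 + \gamma^2\sigma^2 .
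$$
Sum over $j = i+1, \dots, i+n$ and let $a = y_{i+1} - y_{i+n+1}$. By \eqref{eq:close},
$$
  \tfrac12\|y_{i+1} - \hat y\|^2 - \tfrac12\|y_{i+n+1} - \hat y\|^2 \leq \langle a, y_{i+1} - \hat y\rangle \leq \|a\|\big(2\|b\| + 2\gamma M + \gamma\|\xi_i\|\big).
$$
Dividing by $5n\ell \geq 1/40$ gives
$$
  \EE\|b\|^2 \leq \frac1n\sum_{j=i+1}^{i+n}\EE\|p_j - p_i\|^2 + 40\,\EE\Big[\|a\|\big(2\|b\| + 2\gamma M + \gamma\|\xi_i\|\big)\Big] + 40n\gamma^2\sigma^2 .
$$
Bound the first term by \eqref{eq:pdist}. By Young's inequality the second is at most $\frac12\EE\|b\|^2 + C(\EE\|a\|^2 + \gamma^2M^2 + \gamma^2\sigma^2)$. The claim follows because $\nabla\Phi_\lambda(p_i) = 10Lb$.
\end{proof}

\begin{theo}[Convergence to near-stationarity]\label{thm:main}
Assume (A1)--(A4) and $\gamma \leq 1/(200L)$. For every integer $k \geq 1/(\gamma L)$, the iterates of \eqref{eq:alg} satisfy
$$
  \frac1k\sum_{i=1}^k \EE\|\nabla\Phi_\lambda(p_i)\|^2 \leq C\Big(\frac{\Delta + \gamma M^2}{\gamma k} + \gamma^2L^2M^2 + \gamma L\sigma^2\Big).
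$$
If $\sigma = 0$, the same bound holds for $\|\nabla\Phi_\lambda(p_i)\|^2$ at any index $i \in \{1, \dots, k\}$ that minimizes the computable quantity $\Omega_i$.
\end{theo}

\begin{proof}
We have $k \geq n$, $L^2\gamma n^2 \leq 1/\gamma$ and $L^2n\gamma^2 \leq \gamma L$. Average Lemma~\ref{lem:stationary} over $i$ and apply Lemma~\ref{lem:displacement}. For the last claim, the smallest $\Omega_i$ is at most their average.
\end{proof}

The theorem also tells us how to choose the step size. Take $\gamma = \frac{c}{L}\min\{1,\ \eps/M,\ \eps^2/\sigma^2\}$ with a small universal constant $c$. The right-hand side is then at most $\eps^2$ after
\begin{equation}\label{eq:complexity}
  k = \mathcal{O}\Big(\frac{LM\Delta}{\eps^3} + \frac{L\sigma^2\Delta}{\eps^4} + \frac{L\Delta + M^2 + \sigma^2}{\eps^2} + 1\Big)
\end{equation}
iterations. With exact gradients and $\eps \leq \min\{M, L\Delta/M\}$, this is $\mathcal{O}(LM\Delta/\eps^3)$. The constants of the problem are not needed to get the right exponent. For $\sigma = 0$, any fixed $\gamma_0 > 0$ and a large horizon $k$, the step $\gamma = \gamma_0k^{-1/3}$ gives the bound $\mathcal{O}(k^{-2/3})$.

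\medskip
{\bfseries Remark}. The theorem covers primal-dual methods for $f(x) + g(x) + h(Ax)$ with $h$ convex and $M$-Lipschitz. Choose $B$ with $AA^\top + BB^\top = \|A\|^2I$. By \citet{oconnor2020}, the PD3O method of \citet{yan2018} with steps $\gamma$ and $1/(\gamma\|A\|^2)$ is \eqref{eq:alg} applied to $f(x)$, $g(x) + \iota_{\{0\}}(x')$ and $h(Ax + Bx')$, where $\iota$ denotes an indicator function. For $f = 0$ it is the primal-dual hybrid gradient method. The points $p_i$ have $x' = 0$, so the theorem holds for the original objective with $\|A\|M$ in place of $M$.

\medskip
We can now answer the question in Remark~3 of \citet{yurtsever2021} for smooth $f$.

\begin{corollary}[Frank-Wolfe gap]\label{cor:gap}
Suppose in addition that $g$ and $h$ are convex, that $h$ is the Lipschitz term, and that $\dom g$ has diameter $R$. Suppose that on $\dom g$ the function $g$ is $M_g$-Lipschitz and $\|\nabla f\| \leq M_f$. Define
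$$
  \gap(x) := \sup_{x' \in \dom g}\big\{\langle \nabla f(x), x - x'\rangle + (g+h)(x) - (g+h)(x')\big\}.
$$
Then $\frac1k\sum_{i=1}^k\EE\gap(x_i)$ is $\mathcal{O}(k^{-1/3})$ if $\sigma = 0$ and $\gamma = \gamma_0k^{-1/3}$. It is $\mathcal{O}(k^{-1/4})$ if $\sigma > 0$ and $\gamma = \gamma_0k^{-1/2}$.
\end{corollary}

\begin{proof}
Here $p_i = x_i$. Let $\hat p = \prox_{\lambda\Phi}(x_i)$. By \eqref{eq:sumrule} and convexity, $\gap(\hat p) \leq R\|\nabla\Phi_\lambda(x_i)\|$. On $\dom g$, the function $\gap$ is a supremum of functions with Lipschitz constant $M' = LR + M_f + M_g + M$. Hence $\gap(x_i) \leq (R + \lambda M')\|\nabla\Phi_\lambda(x_i)\|$. Theorem~\ref{thm:main} and Jensen's inequality finish the proof.
\end{proof}

In the stochastic case this takes $\mathcal{O}(\eps^{-4})$ samples, where \citet{yurtsever2021} use $\mathcal{O}(\eps^{-5})$ for their weaker guarantee.

When both nonsmooth terms are constraints, neither is Lipschitz. A constraint qualification then supplies the constant $M$.

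\begin{corollary}[Two constraint sets]\label{cor:sets}
Assume (A1) and $\sigma = 0$. Let $g$ and $h$ be the indicator functions of compact convex sets $X$ and $Z$ whose relative interiors meet. Let $R > 0$ bound the diameter of $Z$, and let $\rho > 0$ be such that $X - Z$ contains all vectors of norm at most $\rho$ in its linear span. Put
$$
  \kappa = 1 + \frac{3R}{\rho}, \qquad \beta = \max_{X \cup Z}\|\nabla f\| + 10LR, \qquad M = 3\kappa^2\beta, \qquad k_0 = 1 + \Big\lceil 2\kappa^2\log\frac{R}{\gamma\beta}\Big\rceil .
$$
If $y_1 \in Z$, $\gamma \leq \min\{1/(200L), R/M\}$ and $k \geq 1/(\gamma L)$, then
$$
  \frac1k\sum_{i=k_0+1}^{k_0+k}\|\nabla\Phi_\lambda(z_i)\|^2 \leq C\Big(\frac{\beta R + \gamma M^2}{\gamma k} + \gamma^2L^2M^2\Big).
$$
\end{corollary}

\begin{proof}
Write $\omega(y) = \dist(y, X \cap Z)$. We first recall the standard error bound
\begin{equation}\label{eq:errorbound}
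  \omega(z) \leq R\|x - z\|/\rho \qquad \text{for all } x \in X,\ z \in Z.
\end{equation}
For $x \neq z$, pick $x' \in X$ and $z' \in Z$ with $x' - z' = -\rho(x-z)/\|x-z\|$, and let $t = \|x-z\|/(\rho + \|x-z\|)$. The point $(1-t)x + tx' = (1-t)z + tz'$ lies in $X \cap Z$ and is within $tR$ of $z$. This proves \eqref{eq:errorbound}.

Suppose that $\omega(y_j) \leq R$, which is true for $j = 1$. Let $\bar z$ be the projection of $2x_j - y_j$ onto $Z$, and set $a = y_j - x_j$ and $e = x_j - \bar z$. Then $a$ is normal to $X$ at $x_j$, and $e - a$ is normal to $Z$ at $\bar z$. Moreover $\|a\| \leq R$, and $a = y_1 - x_j - \sum_{1 \leq i<j} r_i$ lies in the span of $X - Z$. If $a \neq 0$, pick $x' \in X$ and $z' \in Z$ with $x' - z' = \rho a/\|a\|$. Then
$$
  \rho\|a\| \leq \langle a, x_j - z'\rangle = \langle a, e\rangle + \langle a, \bar z - z'\rangle \leq \langle a, e\rangle + \langle e, \bar z - z'\rangle \leq 2R\|e\| .
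$$
With \eqref{eq:errorbound} this yields $\omega(y_j) \leq \|a\| + \|e\| + \omega(\bar z) \leq \kappa\|e\|$.

The Douglas-Rachford map $y_j \mapsto y_j - e$ is firmly nonexpansive and fixes $X \cap Z$ \citep{lions1979}. Therefore $\omega(y_j - e)^2 \leq \omega(y_j)^2 - \|e\|^2$. Since $\|y_{j+1} - (y_j - e)\| = \|z_j - \bar z\| \leq \gamma\beta$,
$$
  \omega(y_{j+1}) \leq \Big(1 - \frac{1}{2\kappa^2}\Big)\omega(y_j) + \gamma\beta \leq R .
$$
By induction this holds for all $j$, and so $\omega(y_j) \leq \gamma\beta + 2\kappa^2\gamma\beta \leq \gamma M$ for $j \geq k_0$.

Within distance $\gamma M$ of $X$, the projection onto $X$ equals $\prox_{\gamma\bar g}$ with $\bar g = M\dist(\cdot, X)$. From iteration $k_0$ on, we are therefore running \eqref{eq:alg} on $\bar\Phi = f + \bar g + h$. Theorem~\ref{thm:main} applies with $z_{k_0}$ as initial point and $\Delta = \beta R + 2\gamma M^2$, because $\dist(z_{k_0}, X) \leq \gamma\|u_{k_0}\| + \omega(y_{k_0+1}) \leq 2\gamma M$.

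It remains to compare $\bar\Phi$ with $\Phi$. The function $f + \frac{1}{2\lambda}\|\cdot - z_i\|^2$ is $\beta$-Lipschitz on $Z$, and $M > \beta R/\rho$. By \eqref{eq:errorbound}, projecting a point of $Z \setminus X$ onto $X \cap Z$ strictly decreases $\bar\Phi + \frac{1}{2\lambda}\|\cdot - z_i\|^2$. Hence $\prox_{\lambda\bar\Phi}(z_i) = \prox_{\lambda\Phi}(z_i)$.
\end{proof}

We turn to the gradient mapping, with exact gradients. For convex problems its norm is nonincreasing \citep[Lemma~3]{pedregosa2016}. Without convexity it can grow, but only slowly. Let $\err_j$ be the error in Lemma~\ref{lem:master} for the states $j$ and $j-1$.

\begin{lemma}[Almost monotonicity of the gradient mapping]\label{lem:monotone}
If $\sigma = 0$, then for every $j \geq 2$ we have $\err_j \leq 20\ell(\|r_{j-1}\|^2 + \|r_j\|^2)$ and
$$
  \|r_j\|^2 + \|r_j - r_{j-1}\|^2 \leq \|r_{j-1}\|^2 + 80\ell\big(\|r_{j-1}\|^2 + \|r_j\|^2\big).
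$$
\end{lemma}

\begin{proof}
We have $\|x_j - x_{j-1}\| \leq \|r_{j-1}\|/(1-\ell)$ and $z_j = x_j - r_j$. For either value of $\chi$ it follows that $\|p_j - p_{j-1}\|^2 \leq 6(\|r_{j-1}\|^2 + \|r_j\|^2)$, which gives the bound on $\err_j$. Now apply Lemma~\ref{lem:master} to the states $j$ and $j-1$ in both orders, and add. Since $y_{j+1} - y_j = -r_j$, the result is $\langle r_j - r_{j-1}, r_j\rangle \leq 2\err_j$. Twice the left-hand side equals $\|r_j\|^2 - \|r_{j-1}\|^2 + \|r_j - r_{j-1}\|^2$.
\end{proof}

The convex analysis can afford to discard the term $\|r_j - r_{j-1}\|^2$. Here it controls the antisymmetric term.

\begin{theo}[Convergence of the gradient mapping]\label{thm:gradient}
Assume (A1)--(A3), $\sigma = 0$ and $\gamma \leq 1/(200L)$. For every $k \geq 1$,
$$
  \frac1k\sum_{j=1}^k\|G_j\|^2 \leq C\Big(\frac{\Delta}{\gamma k} + \gamma LM^2 + \frac{M^2(1 + \log k)}{k}\Big).
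$$
\end{theo}

\begin{proof}
Let $S = \sum_{j=1}^k\|r_j\|^2$ and $t_j = \min\{j, 1/\ell\}$. Multiply the second inequality of Lemma~\ref{lem:monotone} by $t_{j-1}$ and sum. As $t_j - t_{j-1} \leq 1$ and $\ell t_j \leq 1$,
$$
  \sum_{j=2}^k t_{j-1}\|r_j - r_{j-1}\|^2 \leq S + 160S .
$$
We also have $\sum_{j=1}^{k}1/t_j \leq \Lambda := \ell k + 1 + \log k$. By the Cauchy-Schwarz inequality,
$$
  V := \|r_1\| + \sum_{j=2}^k\|r_j - r_{j-1}\| + \|r_k\| \leq 2\sqrt S + \sqrt{161\,S\Lambda} \leq 15\sqrt{S\Lambda} .
$$

Next, Lemma~\ref{lem:master} for iteration $j$ and the state $j-1$ reads
$$
  \|r_j\|^2 \leq \gamma(\Psi_{j-1} - \Psi_j) + \gamma\big(\langle w_{j-1}, r_j\rangle - \langle w_j, r_{j-1}\rangle\big) + \err_j .
$$
Sum over $j = 1, \dots, k$. By \eqref{eq:psi} the function values contribute at most $\gamma\Delta + \gamma M\sqrt S$. Let $\bar r_j = r_j$ for $1 \leq j \leq k$ and $\bar r_j = 0$ otherwise. The antisymmetric terms add up to
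$$
  \gamma\sum_{j=0}^k\langle w_j, \bar r_{j+1} - \bar r_{j-1}\rangle \leq 2\gamma MV .
$$
By \eqref{eq:pdist}, $\err_1 \leq \ell(14\|r_1\|^2 + 48\gamma^2M^2)$. With Lemma~\ref{lem:monotone} this gives $\sum_{j=1}^k\err_j \leq 40\ell S + 48\ell\gamma^2M^2 \leq S/5 + \gamma^2M^2$. Altogether
$$
  \tfrac45 S \leq \gamma\Delta + \gamma^2M^2 + 31\gamma M\sqrt{S\Lambda} .
$$
Young's inequality yields $S \leq C(\gamma\Delta + \gamma^2M^2\Lambda)$. Divide by $\gamma^2k$.
\end{proof}

For large $k$ this bound is minimized by $\gamma = \sqrt{\Delta/(LM^2k)}$, and it is then $\mathcal{O}(M\sqrt{L\Delta/k})$. The two criteria therefore call for different step sizes: order $k^{-1/3}$ for near-stationarity and order $k^{-1/2}$ for the gradient mapping.

\section{Lower bounds}\label{sec:lower}

In this section $\sigma = 0$. Theorems~\ref{thm:main} and \ref{thm:gradient} each contain a term that does not vanish as $k$ grows. A single example shows that both terms are needed.

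\begin{theo}[Tightness for each step size]\label{thm:tight}
Let $L, M, \Delta > 0$ and $0 < \gamma \leq 1/(200L)$.
\begin{itemize}
\item[(i)] There is a problem on $\RR^4$ that satisfies (A1)--(A3) with $g, h$ convex, and an initial state with $\Phi(p_0) - \inf\Phi \leq \gamma M^2$, such that for all $j \geq 1$
$$
  \|\nabla\Phi_\lambda(p_j)\| = 10\gamma LM \qquad \text{and} \qquad \|G_j\|^2 \geq \gamma LM^2 .
$$
\item[(ii)] For each $k \geq 1$ there is a problem on $\RR$ that satisfies (A1)--(A3) with $g = h = 0$, and an initial state with $\Phi(p_0) - \inf\Phi \leq \Delta$, such that $\|\nabla\Phi_\lambda(p_j)\|^2$ and $\|G_j\|^2$ are at least $\frac13\min\{\Delta/(\gamma k), L\Delta\}$ for $1 \leq j \leq k$.
\end{itemize}
\end{theo}

\begin{proof}
(i) Identify $\RR^4$ with $\mathbb{C}^2$, and let $c = (1+\ell)^{-1/2}$ and $s = \sqrt{1 - c^2}$. Let $g(\alpha, \beta) = M|\beta|$, and let $h$ be the indicator function of the complex line spanned by $(c, s)$. Let
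$$
  f(x) = -L\int_0^{\|x\|}\min\{t, (2\gamma M - t)_+\}\,dt .
$$
Then $f$ satisfies (A1), $-\ell\gamma M^2 \leq f \leq 0$, and $\nabla f(x) = -Lx$ for $\|x\| \leq \gamma M$.

Take $y = (\alpha, \beta)$ with $|\alpha|, |\beta| \leq \gamma M$. One iteration gives $x = (\alpha, 0)$, $z = (\alpha/c - s\beta)\,(c, s)$ and
$$
  y^+ = \begin{pmatrix} 1 & -cs \\ s/c & c^2 \end{pmatrix} y .
$$
The matrix has determinant $1$ and trace $1 + c^2 \in (1, 2)$. It thus has an eigenvalue $\zeta$ with $|\zeta| = 1$ and $|1 - \zeta| = s$. By the first row, an eigenvector satisfies $|\alpha| = c|\beta|$. Scale it so that $|\beta| = \gamma M$, and let $y_1$ be its image under one iteration. Then $y_1$ comes from an initial state and $y_{j+1} = \zeta y_j$ for all $j$. Therefore
$$
  \|G_j\|^2 = s^2(1 + c^2)M^2 = \frac{\ell(2+\ell)}{(1+\ell)^2}M^2 \geq \ell M^2 .
$$

The first coordinates of $z$ and $y^+$ agree, so $p_j = \tau_j\,(c, s)$ with $|\tau_j| = \gamma M$ for all $j \geq 0$. In particular $\Phi(p_0) - \inf\Phi \leq (s + \ell)\gamma M^2 \leq \gamma M^2$. The vector $\hat u = (0, 10L\tau_j/s)$ has norm $10\ell M/s \leq M$, so $\hat u \in \partial g(0)$. The vector $10Lp_j - \hat u$ is orthogonal to the line, so it belongs to $\partial h(0)$. By \eqref{eq:sumrule}, $\prox_{\lambda\Phi}(p_j) = 0$, and $\|\nabla\Phi_\lambda(p_j)\| = 10\gamma LM$.

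(ii) Let $\eta > 0$ satisfy $\eta^2 = \frac12\min\{\Delta/(\gamma k), L\Delta\}$. Let $f'(x) = \min\{\eta, Lx_+\}$ and $y_1 = p_0 = \eta/L + \gamma k\eta$, with $\chi = 0$. Then $f(p_0) - \inf f = \eta^2/(2L) + \gamma k\eta^2 \leq \Delta$. The scheme is gradient descent, and $G_j = f'(p_j) = \eta$ for $1 \leq j \leq k$. Finally, \eqref{eq:sumrule} and (A1) give $|f'(p)| \leq (1 + \lambda L)|\Phi_\lambda'(p)|$, and $2(1+\lambda L)^2 \leq 3$.
\end{proof}

When $\gamma M^2 \leq \Delta$, Theorem~\ref{thm:main} is thus tight up to a constant for every admissible $\gamma$ and $k$. Applying (i) with $\min\{M, \sqrt{\Delta/\gamma}\}$ in place of $M$, we also see that for every admissible step size the worst case of $\min_{j \leq k}\|G_j\|^2$ is at least a constant times $\min\{M\sqrt{L\Delta/k}, L\Delta\}$. So the rate $k^{-1/2}$ for the gradient mapping is exact.

Our last result shows that changing the algorithm cannot improve \eqref{eq:complexity}. An oracle call consists of a point $y$ and a step size $\gamma' > 0$. It returns the values of $f, g, h$ at $y$, together with $\nabla f(y)$, $\prox_{\gamma' g}(y)$ and $\prox_{\gamma' h}(y)$. The minimax lower bounds cited in the introduction have the same exponent but concern a different oracle, so we give a proof. It adapts the chain function and the resisting oracle of \citet{carmon2020}, and splits a path into odd and even edges as in \citet{woodworth2016}.

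\begin{theo}[Optimality among deterministic methods]\label{thm:oracle}
There is a universal $c > 0$ with the following property. Let $0 < \eps \leq c\min\{M, \sqrt{L\Delta}\}$, and consider a deterministic method, defined in every dimension, that makes at most $c\,LM\Delta/\eps^3$ oracle calls. Then there is a problem on which its output is not $\eps$-near-stationary. In this problem $f$ satisfies (A1), both $g$ and $h$ are convex and $M$-Lipschitz, and $\Phi(0) - \inf\Phi \leq \Delta$.
\end{theo}

\begin{proof}
\emph{Construction.} Fix integers $N, T \geq 1$. A vector $x \in \RR^{3NT}$ consists of $T$ blocks, with entries $x_{i,l}$ for $1 \leq i \leq T$ and $1 \leq l \leq 3N$, in lexicographic order. Define the orthonormal linear forms
$$
  a_i(x) = N^{-1/2}\sum_{l \leq N}x_{i,l}, \qquad b_i(x) = N^{-1/2}\sum_{l > 2N}x_{i,l},
$$
and put $b_0 = 1$. Let $\phi(t) = \pi/2 + \arctan t$. Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty, 0]$ and $1$ on $[1, \infty)$. Set
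$$
  f = \sum_{i=1}^T\big[\psi(-b_{i-1})\phi(-a_i) - \psi(b_{i-1})\phi(a_i)\big].
$$
The summands depend on disjoint sets of forms, so $\nabla f$ has a universal Lipschitz constant $L_0 \geq 1$. Also $f(0) - \inf f \leq \pi T$. The numbers $\alpha_i = -\partial f/\partial a_i$ and $\beta_i = -\partial f/\partial b_i$ are nonnegative, and
\begin{equation}\label{eq:chain}
  |b_{i-1}| \geq 1 \ \text{ and } \ |a_i| \leq 1 \quad \Longrightarrow \quad \alpha_i \geq 1/2 .
\end{equation}

Let $D_1x$ list the differences $x_{i,l+1} - x_{i,l}$ within blocks for odd $l$, and let $D_2x$ list those for even $l$. Set $g(x) = 3N\|D_1x\|$ and $h(x) = 3N\|D_2x\|$. Both are $5N$-Lipschitz. Let $W$ be the space of vectors that are constant on each block, and let $x_\perp$ be the projection of $x$ onto $W^\perp$. Each entry of a block with mean zero is at most $\sqrt{3N}$ times the norm of the differences in that block, in absolute value. Hence
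\begin{equation}\label{eq:poincare}
  g(x) + h(x) \geq \|x_\perp\| .
\end{equation}

\emph{Points with $b_T = 0$ are not near-stationary.} Take $\lambda = 1/(10L_0)$, and suppose that $\nu = \nabla\Phi_\lambda(p)$ has norm at most $1/4$. By \eqref{eq:sumrule}, $\nu - \nabla f(\hat p)$ is a subgradient of the seminorm $g + h$ at $\hat p$, so it is orthogonal to $W$. The projection of $\nabla f(\hat p)$ onto $W$ has squared norm $\frac13\sum_i(\alpha_i + \beta_i)^2$. Therefore
$$
  \|\nabla f(\hat p)\|^2 = \sum_i(\alpha_i^2 + \beta_i^2) \leq \sum_i(\alpha_i + \beta_i)^2 \leq 3\|\nu\|^2 < \tfrac14 .
$$
Thus $\alpha_i < 1/2$ for all $i$, and $\|\nu - \nabla f(\hat p)\| < 1$. By homogeneity and \eqref{eq:poincare},
$$
  \langle \nu - \nabla f(\hat p), \hat p_\perp\rangle = g(\hat p) + h(\hat p) \geq \|\hat p_\perp\| .
$$
This forces $\hat p_\perp = 0$, so $a_i(\hat p) = b_i(\hat p)$ for all $i$. Starting from $b_0 = 1$, \eqref{eq:chain} gives $|b_i(\hat p)| > 1$ for $i = 1, \dots, T$. As $\|p - \hat p\| \leq \lambda/4 < 1$, we conclude that $b_T(p) \neq 0$.

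\emph{Progress per call.} For $1 \leq i \leq T$ and $N \leq l \leq 2N$, consider the span of the coordinates up to $(i, l)$. List these spaces in increasing order as $E_1, \dots, E_{T(N+1)}$, and let $E_0 = \{0\}$. The form $b_T$ vanishes on all of them. Since $\psi(0) = \psi'(0) = 0$, the gradient of $f$ maps $E_0$ into $E_1$ and every other $E_t$ into itself. The proximal operators have the form $y \mapsto y - \theta D_1^\top D_1y$ and $y \mapsto y - \theta D_2^\top D_2y$, where the scalar $\theta$ depends on $y$ and $\gamma'$. They advance the last nonzero coordinate by at most one place. So all answers to a query in $E_{t-1}$ lie in $E_t$.

Suppose the method makes $K \leq NT$ calls. Give it the functions $f \circ Q^\top$, $g \circ Q^\top$ and $h \circ Q^\top$ on $\RR^d$, where $d = 4NT + 1$ and $Q$ has $3NT$ orthonormal columns. At a point $y$ the gradient is $Q\nabla f(Q^\top y)$ and the proximal points are $y + Q(\prox(Q^\top y) - Q^\top y)$.

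We choose $Q$ as the method runs. After query number $t$, choose the columns for the coordinates that are new in $E_t$, orthogonal to the earlier columns and to all queries so far. At the end, choose the remaining columns in the same way and orthogonal to the output. Then $Q^\top$ maps query $t$ into $E_{t-1}$, so its answer depends only on columns already chosen. It maps the output into $E_K$, where $b_T = 0$. The Moreau envelope of $\Phi \circ Q^\top$ is $\Phi_\lambda \circ Q^\top$, so its gradient at the output has norm greater than $1/4$.

\emph{Scaling.} Replace each function $\varphi$ by $4\eps\mu\,\varphi(\cdot/\mu)$ with $\mu = 4\eps L_0/L$. The constant $L_0$ becomes $L$, the parameter $\lambda$ becomes $1/(10L)$, and all gradients are multiplied by $4\eps$. The conditions involving $M$ and $\Delta$ hold for
$$
  N = \Big\lfloor\frac{M}{20\eps}\Big\rfloor, \qquad T = \Big\lfloor\frac{L\Delta}{16\pi L_0\eps^2}\Big\rfloor .
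$$
If $c$ is small enough, both are positive and $NT \geq c\,LM\Delta/\eps^3$.
\end{proof}

The first term of \eqref{eq:complexity} is therefore optimal in all of $L$, $M$, $\Delta$ and $\eps$. The second is optimal already for $g = h = 0$. In that case $\|\nabla f\| \leq (1 + \lambda L)\|\nabla\Phi_\lambda\|$, and \citet{arjevani2023} prove that, in high dimension and for small $\eps$, every method needs of order $L\sigma^2\Delta/\eps^4$ stochastic gradients to reach $\EE\|\nabla f\| \leq \eps$.

\end{document}
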